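# A Short Proof of Transformational Equivalence for Blowfish Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haney, Machanavajjhala and Ding showed that answering linear queries under a Blowfish policy graph is equivalent to answering transformed queries under standard differential privacy. Their theorem covers matrix mechanisms on all policy graphs, and all mechanisms on trees. We give a shorter, self-contained proof of both parts. The original proof inverts an incidence matrix $P_G$ and studies what the inverse does to neighboring databases. We instead substitute $x=P_Gz$ in the definition of privacy. This needs only that $P_G$ is onto, which follows from one telescoping sum, and it works for every graph and every mechanism. Our proof also avoids a pseudoinverse identity in the original argument that can fail for rank-deficient strategies.

## 1. Introduction

Differential privacy [5] asks that a released statistic be insensitive to the presence of any one record. Blowfish privacy [8] lets the data owner choose which changes to a record are protected, by listing them as the edges of a *policy graph*. The *transformational equivalence* theorem of Haney, Machanavajjhala and Ding [7] translates between the two notions, so that algorithms for the first can be reused for the second. This paper simplifies its proof.

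**Overview of Our Results.** The theorem attaches a matrix $P_G$ to the policy graph $G$. It replaces a workload $W$ by $WP_G$, and a database $x$ by a vector $x_G$ with $P_Gx_G=x$. It asserts that this turns Blowfish privacy into differential privacy, with no change in error, in two settings:

- for matrix mechanisms and any $G$ [7, Theorem 4.1];
- for arbitrary mechanisms when $G$ is a tree [7, Theorem 4.3].

These are our Theorems 4.2 and 4.3. We prove them for both bounded and unbounded policies, and we use no result of [7].

The proof in [7] is elementary, but it follows the map $x\mapsto x_G$, which must first be built and then analyzed. We follow the map $z\mapsto P_Gz$, which sends neighbors to neighbors by definition. The table lists the steps that our proof replaces.

| Step in [7] | Replacement |
|---|---|
| Rank of $P_G$ by a spanning tree and induction on leaves (Lemma 4.8), then a formula for a right inverse | One telescoping sum, Equation (6) |
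| Preservation of neighbors by $P_G^{-1}$, for trees (Lemma 4.9) | A substitution that uses no inverse and holds for all graphs, Lemma 4.1 |
| Reduction of bounded policies to a second graph, with a case analysis of neighbors (Lemma 4.10) | One root vertex, represented by the zero vector |
| The product rule $(AP_G)^+=P_G^+A^+$ | The observation that $A$ and $AP_G$ have the same column space |

**Organization.** Sections 2 and 3 give the definitions. Section 4 proves the theorem. Section 4.3 also states two companion results from [7]. The main proof does not use them, and we prove them in the Appendix.

**Related Work.** The theorem, the matrix $P_G$, and the idea of eliminating one count when the database size is public are due to [7]. We know of no later proof; recent work on policy-aware mechanisms [9] refers to the original. The matrix mechanism is due to Li et al. [10].

Our ingredients are standard. Reading the privacy of a composition $H\circ f$ from the images under $f$ of neighboring inputs is familiar from work on oblivious mechanisms. See the privacy constraint graphs of Brenner and Nissim [2] and the metric version of Chatzikokolakis et al. [3]. Summing columns of an incidence matrix along a path is textbook graph theory [1]. Treating the edge space as the primary object is how transportation cost spaces are described as quotients of $\ell_1(E)$ [4, 11]. Our contribution is to use this viewpoint to shorten the proof of transformational equivalence.

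## 2. Preliminaries

**Databases and Query Workloads.** A database is a multiset of records with values in a finite domain $\mathcal T$. It is represented by a vector $x$ of counts. A *workload* is a matrix $W$, and its answer is $Wx$. A mechanism $\mathcal M$ assigns a random output to each input vector, and its error is
$$\mathrm{ERROR}_{\mathcal M}(W,x)=\mathbb E\,\|\mathcal M(x)-Wx\|_2^2 .$$

**Differential Privacy.** Fix $\epsilon>0$. A mechanism is *$\epsilon$-private* for a symmetric neighbor relation on its inputs if
$$\Pr[\mathcal M(x)\in S]\le e^{\epsilon}\Pr[\mathcal M(x')\in S]\tag{1}$$
for all neighbors $x,x'$ and all events $S$. It is *$\epsilon$-differentially private* if this holds for *standard neighbors*, which are inputs that differ by $\pm\mathbf e_j$ for a coordinate vector $\mathbf e_j$. As in [7], transformed databases may have arbitrary real entries.

**Sensitivity and Matrix Mechanisms.** The *sensitivity* $\Delta$ of a matrix $A$ is the largest value of $\|Ax-Ax'\|_1$ over neighbors. For standard neighbors it is $\Delta_A=\max_j\|A\mathbf e_j\|_1$.

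A matrix $A$ with $p$ rows is a *strategy* for $W$ if $W=LA$ for some matrix $L$. Let $A^+$ be the Moore–Penrose pseudoinverse. The only fact we need about it is that $AA^+$ is the orthogonal projection onto the column space of $A$. In particular, $WA^+A=LAA^+A=W$. The *matrix mechanism* [10] outputs
$$WA^+(Ax+\eta)=Wx+WA^+\eta,\qquad \eta\sim\mathrm{Lap}(\Delta/\epsilon)^p,$$
where $\mathrm{Lap}(\sigma)^p$ has density proportional to $e^{-\|\eta\|_1/\sigma}$, and $\eta=0$ if $\Delta=0$.

This mechanism is $\epsilon$-private for the relation that defines $\Delta$. Indeed, passing to a neighbor shifts $Ax$ by at most $\Delta$ in $L_1$. This changes the density of $Ax+\eta$ by a factor of at most $e^\epsilon$, and the output is a function of $Ax+\eta$.

## 3. Blowfish Privacy

**Definition 3.1 (Blowfish privacy [7, 8]).** A *policy graph* is a graph $G=(V,E)$ with $V=\mathcal T$ or $V=\mathcal T\cup\{\bot\}$. Two databases are *$G$-neighbors* if one arises from the other by moving one record along an edge. Moving a record to $\bot$ deletes it, and moving a record from $\bot$ inserts it. A mechanism is *$(\epsilon,G)$-Blowfish private* if it satisfies (1) for $G$-neighbors.

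As in [7], the number $n\ge1$ of records is fixed and public when $\bot\notin V$. We take $G$ to be connected, and remove this assumption in Section 4.4.

**Coordinates.** Choose a root $r\in V$, taking $r=\bot$ if $\bot\in V$. Let $m=|V|-1$, and index the coordinates of $\mathbb R^m$ by $V\setminus\{r\}$. Let $b_v$ be the coordinate vector of $v\neq r$, and set $b_r=0$. We represent a database by the sum $x$ of the vectors $b_v$ over its records.

If $r=\bot$, then $x$ is the usual histogram. Otherwise $x$ omits the count at $r$, which is determined by $n$. A query with weights $w_v$ then has answer
$$n\,w_r+\sum_{v\ne r}(w_v-w_r)\,x[v].$$
The first term is a public constant. Removing it from both the true and the released answer affects neither privacy nor error. So in both cases a workload is a matrix with $m$ columns. These are the coordinates in which [7] applies its theorems.

Moving a record from $v$ to $u$ adds $b_u-b_v$ to $x$, and $x$ determines the database. Hence
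$$x,x'\text{ are }G\text{-neighbors}\iff x'-x=\pm(b_u-b_v)\text{ for some }(u,v)\in E.\tag{2}$$
The sensitivity of $A$ for this relation is therefore
$$\Delta_A(G)=\max_{(u,v)\in E}\|A(b_u-b_v)\|_1.\tag{3}$$

Below, $X\subseteq\mathbb R^m$ is any set of allowed inputs, with neighbors given by (2). It may be the set of actual databases, or all of $\mathbb R^m$ as in [7, Theorem 4.3].

## 4. Transformational Equivalence

We use an $m\times|E|$ matrix $P=P_G$ with two properties, both established in Section 4.4.

- **(P1)** The columns of $P$ are the vectors $b_u-b_v$, one for each edge $(u,v)$.
- **(P2)** $P$ maps $\mathbb R^{|E|}$ onto $\mathbb R^m$.

Write $W_G=WP$ and $Z=\{z\in\mathbb R^{|E|}:Pz\in X\}$. A mechanism $\mathcal M$ on $X$ is run on a transformed input $z\in Z$ by setting
$$\mathcal M_G(z)=\mathcal M(Pz).$$
Thus $\mathcal M$ and $\mathcal M_G$ have the same output distribution on corresponding inputs. This is the sense in which one mechanism serves both problems.

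**Lemma 4.1 (Substitution).** *For every $G$ and every mechanism $\mathcal M$ on $X$, $\mathcal M$ is $(\epsilon,G)$-Blowfish private if and only if $\mathcal M_G$ is $\epsilon$-differentially private on $Z$. Moreover, $\mathrm{ERROR}_{\mathcal M_G}(W_G,z)=\mathrm{ERROR}_{\mathcal M}(W,Pz)$.*

*Proof.* If $z,z'\in Z$ are standard neighbors, then $Pz,Pz'$ are $G$-neighbors by (P1) and (2). Every pair of $G$-neighbors $x,\ x\pm P\mathbf e_j$ in $X$ arises in this way: choose $z$ with $Pz=x$ by (P2), and take $z'=z\pm\mathbf e_j$. So the two privacy conditions consist of the same inequalities (1). The errors agree because $\mathcal M_G(z)-W_Gz=\mathcal M(Pz)-WPz$. ∎

### 4.1 Equivalence for Matrix Mechanisms

For a matrix mechanism, the substitution produces another matrix mechanism.

**Theorem 4.2.** *Let $G$ be any policy graph and $A$ a strategy for $W$. Then $A_G=AP$ is a strategy for $W_G$. Whenever $Px_G=x$, the outputs*
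$$Wx+WA^+\,\mathrm{Lap}(\Delta_A(G)/\epsilon)^p\quad\text{and}\quad W_Gx_G+W_GA_G^+\,\mathrm{Lap}(\Delta_{A_G}/\epsilon)^p\tag{4}$$
*have the same distribution. This mechanism is $(\epsilon,G)$-Blowfish private for answering $W$ on $x$ and $\epsilon$-differentially private for answering $W_G$ on $x_G$, with equal error in the two problems.*

*Proof.* Write $W=LA$, so that $W_G=LA_G$. By (P2), $A_G$ and $A$ have the same column space, and so the same orthogonal projection onto it. Hence
$$W_GA_G^+=L\,A_GA_G^+=L\,AA^+=WA^+.\tag{5}$$
Also $W_Gx_G=Wx$, and $\Delta_{A_G}=\Delta_A(G)$ by (P1) and (3). So the two expressions in (4) agree term by term, and their errors are equal. Each is the matrix mechanism for its own neighbor relation, so each is private by Section 2. ∎

The proof uses (P1) only to equate the sensitivities. It therefore applies to any matrix of full row rank that preserves sensitivity, which is the hypothesis of [7, Theorem 4.1]. It also allows $x_G$ to be computed with any right inverse of $P$.

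*Remark.* In [7], the equality $W_GA_G^+=WA^+$ is derived from $(AP)^+=P^+A^+$. That rule is valid when $A$ has full column rank, but not in general (see [6]). For the path $1-2-\bot$, take
$$P=\begin{pmatrix}1&0\\-1&1\end{pmatrix},\qquad A=W=\begin{pmatrix}1&0\end{pmatrix}.$$
Then $(AP)^+=(1,0)^\top$, while $P^+A^+=(1,1)^\top$. Equation (5) needs no assumption on the rank of $A$.

### 4.2 Equivalence for Trees

For a tree, the substitution produces every mechanism on $Z$.

**Theorem 4.3.** *Let $G$ be a tree. Then $P$ is invertible, and so is the map $(x,W)\mapsto(x_G,W_G)=(P^{-1}x,WP)$. The correspondence $\mathcal M\leftrightarrow\mathcal M_G$ is a bijection between all mechanisms on $X$ and all mechanisms on $Z$. Under it, $\mathcal M$ is $(\epsilon,G)$-Blowfish private and answers $W$ on $x$ with error $\alpha$ if and only if $\mathcal M_G$ is $\epsilon$-differentially private and answers $W_G$ on $x_G$ with error $\alpha$.*

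*Proof.* A tree has $m$ edges, so $P$ is square, and (P2) makes it invertible. The inverse correspondences are $x=Px_G$, $W=W_GP^{-1}$ and $\mathcal M(x)=\mathcal M_G(P^{-1}x)$. The rest is Lemma 4.1. ∎

### 4.3 General Graphs and Mechanisms

When $G$ has a cycle, $P$ has a nonzero kernel. Lemma 4.1 then matches the Blowfish private mechanisms with exactly those differentially private mechanisms whose output distribution depends on $z$ only through $Pz$. It does not say that an arbitrary differentially private algorithm may be run on a chosen preimage of $x$.

Two companion results of [7] address that question. In both, $X$ is the set of actual databases. The first [7, Corollary 4.6] passes through a tree, at a cost in $\epsilon$.

**Corollary 4.4.** *Let $T$ be a tree on $V$ in which the ends of each edge of $G$ are at distance at most $\ell$. If $\mathcal N$ is $\epsilon$-differentially private on $P_T^{-1}X$, then $x\mapsto\mathcal N(x_T)$ is $(\ell\epsilon,G)$-Blowfish private. Its error for $W$ on $x$ equals that of $\mathcal N$ for $W_T$ on $x_T$.*

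The second [7, Theorem 4.4] says that for some graphs no transformation of $x$ is exact. We state it in a form that makes two points explicit: transformed databases are compared in the $L_1$ metric, and the mechanism is chosen after the transformation, as it is in the proof in [7]. Given $g:X\to\mathbb R^s$, call $\mathcal M$ *private along $g$* if (1) holds for all $x,x'\in X$ with $\epsilon\|g(x)-g(x')\|_1$ in place of $\epsilon$.

**Theorem 4.5.** *Suppose the shortest-path metric $d_G$ has no isometric embedding into $L_1$. Then for every $g$, some mechanism has exactly one of the following two properties: it is $(\epsilon,G)$-Blowfish private; it is private along $g$.*

### 4.4 Construction of $P_G$

Orient the edges arbitrarily, and take (P1) as the definition of $P$. This is the matrix of [7], namely the signed incidence matrix with the row of the root removed.

To prove (P2), join a vertex $v$ to the root by a path $v=v_0,v_1,\dots,v_t=r$. Since $b_r=0$,
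$$b_v=\sum_{i=1}^{t}\bigl(b_{v_{i-1}}-b_{v_i}\bigr).\tag{6}$$
Each summand is a column of $P$ up to sign. So the range of $P$ contains every coordinate vector. This completes the proofs of Lemma 4.1 and Theorems 4.2 and 4.3. ∎

**Example 4.1.** Let $G$ be a tree with its edges oriented toward the root. Summing (6) over the records shows that the entry of $x_G$ at an edge is the number of records below that edge. So $x_G$ is a vector of nonnegative integers, to which any differentially private algorithm for histograms applies. For a path rooted at one end, it is the vector of prefix sums.

**Disconnected policies.** Choose one root in each component, with $\bot$ as the root of its own, and set $b_r=0$ for every root. Let $m$ be the number of other vertices. As in [7, Appendix E], the number of records in each component without $\bot$ is not protected, and we treat it as public. The coordinates of Section 3 then apply in each component, and the path in (6) ends at the root of the component of $v$. Lemma 4.1 and Theorems 4.2 and 4.3 hold with the same proofs, with "forest" in place of "tree".

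## 5. Conclusions

Transformational equivalence rests on two facts: the columns of $P_G$ are the protected moves, and they span the space of databases. The tree case adds a count of edges, and the matrix mechanism case adds the identity (5). Lemma 4.1 matches the neighboring pairs themselves, so it and Theorem 4.3 hold unchanged for any guarantee stated in terms of the output distributions on two neighbors, including $(\epsilon,\delta)$-privacy.

## Appendix A. Proofs from Section 4.3

*Proof of Corollary 4.4.* Theorem 4.3 gives $(\epsilon,T)$-Blowfish privacy and the equality of errors. Moving a record along an edge of $G$ can be done in at most $\ell$ moves along edges of $T$. Apply (1) to each move. ∎

*Proof of Theorem 4.5.* Let $d(x,y)$ be the least number of $G$-neighbor steps from $x$ to $y$ within $X$. It is finite because $G$ is connected. Let $d'(x,y)=\|g(x)-g(y)\|_1$. For $\rho\in\{d,d'\}$, call a mechanism *$\rho$-private* if (1) holds for all $x,x'$ with $\epsilon\rho(x,x')$ in place of $\epsilon$. Then $d'$-privacy is privacy along $g$. Chaining (1) along shortest paths shows that $d$-privacy is Blowfish privacy.

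Suppose that the same mechanisms satisfy both conditions. Let $\rho$ be either of the two distances and $\rho'$ the other, and fix $y\in X$. Consider the mechanism that on input $x$ outputs $1$ with probability $\frac12e^{-\epsilon\rho(x,y)}$, and outputs $0$ otherwise. Both $\ln(\frac12e^{-t})$ and $\ln(1-\frac12e^{-t})$ are 1-Lipschitz for $t\ge0$. So, by the triangle inequality, the mechanism is $\rho$-private, and hence also $\rho'$-private. Comparing the probabilities of output $1$ at $y$ and at $x$ gives $\rho(x,y)\le\rho'(x,y)$. Exchanging the roles of the two distances gives $d=d'$.

Each $b_v$ lies in $X$; when $\bot\notin V$, the other $n-1$ records sit at the root. Moving one record along a shortest path shows that $d(b_u,b_v)\le d_G(u,v)$. For the reverse inequality, let $h$ be the linear functional with
$$h(b_w)=d_G(w,v)-d_G(r,v)\qquad\text{for all }w\in V,$$
which is consistent with $b_r=0$. By (2), each step changes $h$ by at most $1$, while $h(b_u)-h(b_v)=d_G(u,v)$. Therefore
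$$\|g(b_u)-g(b_v)\|_1=d(b_u,b_v)=d_G(u,v).$$
So $v\mapsto g(b_v)$ is an isometric embedding into $L_1$, contrary to the hypothesis. ∎
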